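\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Stable convergence of general cell variations of fractional Brownian sheets, with non-Gaussian limits under short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
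\noindent
We sum, over the cells of a regular grid, an arbitrary square-integrable function of the position and of the $2^d$ orthonormalized vertex values of a $d$-parameter fractional Brownian sheet. For every $d$ and all Hurst indices, the sum splits into finitely many terms which, after explicit normalizations, converge jointly and stably in law. The limits are multiple integrals with respect to the sheet and to independent Gaussian fields indexed by connected hypergraphs. When all Hurst indices are below $\frac12$, we determine which limits vanish and which are conditionally Gaussian. Wiener chaos of every order up to $d$ occurs in this short memory range.
\end{abstract}

\section{Introduction}

The weighted variations of a fractional Brownian motion $b$ with Hurst index $H$ are the sums
\begin{equation}\label{eq:one}
\sum_{i=0}^{n-1} f(b_{i/n})\,g\big(n^H(b_{(i+1)/n}-b_{i/n})\big).
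\end{equation}
Much of their usefulness comes from the chain rule. To first order, an increment of $F(b)$ is $F'(b)$ times an increment of $b$, so the power variations of $F(b)$ are again close to sums of the form (\ref{eq:one}). R\'eveillac \cite{R} obtained a limit theorem for a two-parameter analogue. If $W$ is a fractional Brownian sheet with indices $\alpha,\beta<\frac12$ such that $\alpha+\beta>\frac12$, and $f$ is regular enough, then
\begin{equation}\label{eq:rev}
\frac1n\sum_{\bi/n\in[0,z)} f(W_{\bi/n})\big(n^{2\alpha+2\beta}|\Delta_\bi W|^2-1\big)\longrightarrow \sigma_{\alpha,\beta}\int_{[0,z]}f(W)\,d\widetilde B
\end{equation}
stably in finite-dimensional law. Here $\Delta_\bi W$ is the rectangular increment over a cell, and $\widetilde B$ is an independent Brownian sheet.

With two parameters, however, the chain rule leads out of the class of weighted variations. It reads
$$\Delta F(W)\approx F'(W)\,\Delta W+F''(W)\,\Delta^1W\,\Delta^2W,$$
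where $\Delta^1W$ and $\Delta^2W$ are the horizontal and vertical increments, and the two terms have the same size. The proper counterpart of (\ref{eq:one}) is therefore a function of \emph{all} the vertex values of a cell. The usual central limit theorems do not apply to such functions, because $\Delta^1W$ decorrelates quickly in one direction and hardly at all in the other.

We prove a limit theorem for these sums, for any number $d$ of parameters and all Hurst indices (Theorem \ref{thm:main}). Written in orthonormal coordinates of the cell, the function only has to be square integrable. For instance, if $d=2$ and $\alpha,\beta<\frac12$, every such sum has a decomposition
$$n^2V_n^{00}+n^{3/2}\big(V_n^{10}+V_n^{01}\big)+n\,V_n^{11}$$
whose four coefficients converge jointly and stably. The limit of $V_n^{11}$ contains an integral against a Brownian sheet, as in (\ref{eq:rev}). It also contains terms
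$$\iint g(s,t,W_{(s,t)})\,Z_1(ds,t)\,Z_2(s,dt),$$
where $Z_1,Z_2$ are Gaussian fields, independent of each other and of $W$. These terms are not conditionally Gaussian. In general, the Hermite monomials of a cell are indexed by hypergraphs on $\{1,\dots,d\}$, and under short memory each connected component produces one Gaussian factor. This gives a necessary and sufficient condition for conditional normality of the limit (Theorem \ref{thm:short}).

Two consequences for $d=2$ can be stated without any notation. If $\alpha,\beta<\frac12$, the number of cells in which $W$ varies more along the diagonal than along the antidiagonal has non-Gaussian fluctuations (Corollary \ref{cor:diag}). If $\frac14<\alpha,\beta<\frac12$, the centered quadratic variation of $F(W)$ away from the axes fluctuates at the scale $n^{3/2}$, rather than the scale $n$ of (\ref{eq:rev}), for every regular non-affine $F$ (Corollary \ref{cor:qv}). We also recover (\ref{eq:rev}).

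For $d=1$ and smooth weights, the asymptotics of weighted Hermite variations were found by Nourdin and Nualart \cite{NN}, Nourdin, Nualart and Tudor \cite{NNT}, and Nourdin and R\'eveillac \cite{NR}. They extend the classical theorems of \cite{BM,DM,T}. For sheets, the closest works after \cite{R} are those of R\'eveillac, Stauch and Tudor \cite{RST} and Pakkanen and R\'eveillac \cite{PR}. They treat unweighted functions of the rectangular increment alone, for which the limit is Gaussian as soon as one direction has short memory. Leonenko, Maini, Nourdin and Pistolato \cite{LMNP} extended this principle to scalar stationary fields with separable covariance. Our results show that it fails for general functions of a cell. A law of large numbers for the discrete gradient of the Brownian sheet is due to Lachi\`eze-Rey and Davydov \cite{LD}.

Products of Gaussian variables are known to arise for generalized $U$-statistics, where they are also governed by connected components \cite{JN}, and for fields of martingale differences \cite{WW,GLV}. The mixed integral above is modelled on that of Wong and Zakai \cite{WZ}. We borrow the freezing of slowly varying factors on large blocks from \cite{CNW}, and the factorization of contractions over directions from \cite{RST,PR,LMNP}. The main new estimate is a one-parameter operator bound which is uniform in the order of the chaos and which tensorizes (Lemmas \ref{lem:two} and \ref{lem:var}). It replaces Arcones' inequality \cite{A}, which gives no decay here because the values of $W$ in different cells are strongly correlated.

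Section \ref{sec:prelim} introduces the coordinates of a cell and the tools from Gaussian analysis. Section \ref{sec:main} contains the construction of the limit, the main theorems and their applications. The estimates on which they rely are proved in Section \ref{sec:lemmas}.

\section{Preliminaries and notations}\label{sec:prelim}

\subsection{The fractional Brownian sheet and its cells}

\begin{definition}
The fractional Brownian sheet with indices $(H_1,\dots,H_d)\in(0,1)^d$ is the centered Gaussian process $W$ on $[0,1]^d$ with
$$\E[W_zW_{z'}]=\prod_{\nu=1}^d\tfrac12\big(z_\nu^{2H_\nu}+z_\nu'^{\,2H_\nu}-|z_\nu-z'_\nu|^{2H_\nu}\big).$$
\end{definition}

Let $\mathcal F$ be the $\sigma$-field generated by $W$, and put $[d]=\{1,\dots,d\}$. Let $\HH_\nu$ be the Hilbert space generated by the $\one_{[0,s]}$, with scalar product given by the $\nu$th factor above. For $D\subset[d]$ put $\HH_D=\bigotimes_{\nu\in D}\HH_\nu$. Then $W$ extends to an isonormal process on $\HH=\HH_{[d]}$.

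When we work in a single direction we drop the index $\nu$. Put $\theta=2-2H$ and, for $s,t>0$ and $1\le i\le n-1$,
$$U_s=s^{-H}\one_{[0,s]},\qquad r(s,t)=\langle U_s,U_t\rangle,\qquad \eps_i=n^H\one_{(i/n,(i+1)/n]}.$$
The vectors $U_s$ and $\eps_i$ have norm one, and $\langle\eps_i,\eps_j\rangle=\rho(i-j)$ with
$$\rho(k)=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big).$$
If $H\ne\frac12$, then $\rho(k)\sim H(2H-1)|k|^{-\theta}$. For a point $z$ with several coordinates we write $U_z=\bigotimes_\nu U_{z_\nu}$.

Let $v_i=\frac12(\one_{[0,i/n]}+\one_{[0,(i+1)/n]})$ if $H\neq\frac12$. If $H=\frac12$ we follow It\^o's convention and take $v_i=\one_{[0,i/n]}$. The Gram--Schmidt procedure gives an orthonormal pair $(u_i,e_i)$:
\begin{equation}\label{eq:frame}
u_i=v_i/\|v_i\|,\qquad \eps_i=\lambda_ie_i+\eta_iu_i,\qquad \lambda_i=(1-\eta_i^2)^{1/2}>0.
\end{equation}
If $H=\frac12$, then $\eta_i=0$. Otherwise
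\begin{equation}\label{eq:eta}
n^{2H}\|v_i\|^2=\frac{i^{2H}+(i+1)^{2H}}2-\frac14,\qquad \eta_i=\frac{(i+1)^{2H}-i^{2H}}{2n^H\|v_i\|}\underset{i\to\infty}{\sim} Hi^{H-1}.
\end{equation}

For $\bi\in\{1,\dots,n-1\}^d$ let $C_\bi=\prod_\nu(i_\nu/n,(i_\nu+1)/n]$. We leave out the cells adjacent to the coordinate hyperplanes, on which $W$ vanishes. For $A\subset[d]$ put
$$\xi_\bi^A=W\Big(\bigotimes_{\nu\in A}e_{i_\nu}\otimes\bigotimes_{\nu\notin A}u_{i_\nu}\Big).$$
The vector $\xi_\bi=(\xi^A_\bi)_A$ has the standard Gaussian law $\mu$ on $\R^{2^d}$, and it is an invertible linear image of the $2^d$ values of $W$ at the vertices of $C_\bi$. The variable $\xi^\emptyset$ is the standardized value of the sheet on the cell. Up to the corrections $\eta_i$, the variable $\xi^A$ is the standardized increment in the directions of $A$.

Let $\LL=L^2([0,1]^d\times\R^{2^d},dz\otimes\mu)$. The \emph{cell variation} associated with $G\in\LL$ is
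$$S_n(G)=\sum_{\bi}G_{n,\bi}(\xi_\bi),\qquad G_{n,\bi}=n^d\int_{C_\bi}G(z,\cdot)\,dz.$$
For fixed $n$, every sum of square-integrable functions of single cells has this form, with $G$ a step function of $z$.

\subsection{Multiple integrals and hypergraphs}

Let $I_q(f)$, or simply $I(f)$, be the multiple integral of the symmetrization of $f\in\HH^{\otimes q}$. We call the $q$ tensor positions \emph{legs}. The notation $x^{\otimes T}$ means that the vector $x$ is placed in each leg of the set $T$. We use the following facts.
\begin{itemize}
\item[(F1)] Integrals of different orders are orthogonal, and $\E[I_q(f)I_q(g)]=\sum_\pi\langle f,\pi g\rangle$, where $\pi$ runs over the permutations of the legs.
\item[(F2)] $I(f)I(g)-I(f\otimes g)$ is a finite sum of multiple integrals of contractions of $f$ with $g$ along at least one leg \cite[Theorem 2.7.10]{NP}.
\item[(F3)] Consider a sequence of vectors of multiple integrals of fixed orders whose covariance matrices converge. Suppose that each symmetrized kernel $\tilde f_n$, of order $q$ say, satisfies $\|\tilde f_n\otimes_a\tilde f_n\|\to0$ for $0<a<q$. Then the vectors converge in law to a Gaussian vector with the limiting covariance (Nualart--Peccati and Peccati--Tudor, see \cite[Theorems 5.2.7 and 6.2.3]{NP}).
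\item[(F4)] If $X$ has a finite chaos expansion whose top nonzero term has order $\ell\ge1$, then $-\log\mathbb P(|X|>x)\asymp x^{2/\ell}$ as $x\to\infty$ \cite[Theorem 6.12]{J}.
\end{itemize}
A sequence $Y_n$ converges \emph{stably} to $Y$, defined on an extension of the probability space, if $\E[\Psi g(Y_n)]\to\E[\Psi g(Y)]$ for all bounded continuous $g$ and all bounded $\mathcal F$-measurable $\Psi$. This is equivalent to convergence in law jointly with any finite family of variables $W(h)$.

A \emph{hypergraph} $\Gamma$ is a finite multiset of subsets of $[d]$, called edges. The empty edge is allowed. We write $\Gamma(A)$ for the multiplicity of $A$, $|\Gamma|$ for the number of edges, and $\deg_\nu\Gamma$ for the number of edges containing $\nu$. If $\He_k$ are the monic Hermite polynomials, the monomials
$$h_\Gamma(\xi)=\prod_{A\subset[d]}\He_{\Gamma(A)}(\xi^A)$$
form an orthogonal basis of $L^2(\mu)$.

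In a given direction, we call a degree $p\ge0$ \emph{fast} if $p\theta>1$, or if $p\theta=1$ and $p\ge2$. Otherwise it is \emph{slow}. Put
$$c_n(p)=\begin{cases}n^{1-p\theta/2}&\text{if $p$ is slow},\\ \sqrt{n\log n}&\text{if }p\theta=1,\ p\ge2,\\ \sqrt n&\text{if }p\theta>1,\end{cases}\qquad \Lambda_n(p)=\sum_{|k|<n}|\rho(k)|^p,$$
with $0^0=1$. In all cases $c_n(p)^2\asymp n\Lambda_n(p)$. For fast $p$ put
$$\sigma^2(p)=\sum_{k\in\mathbb Z}\rho(k)^p\quad\text{if }p\theta>1,\qquad \sigma^2(p)=2\big(H(2H-1)\big)^p\quad\text{if }p\theta=1.$$
The degree $1$ is fast only for $H<\frac12$. In that case $\rho(k)<0$ for $k\neq0$ and $\sum_{k\ne0}|\rho(k)|=1$. Hence $\sigma(1)=0$, while $\sigma(p)>0$ for every fast $p\geq2$ and every $H$.

Let $m_\nu$ be the least integer with $m_\nu\theta_\nu>1$. The \emph{type} of $\Gamma$ is $\bp=(\min(\deg_\nu\Gamma,m_\nu))_{\nu\in[d]}$. There are finitely many types. Let $G^\bp$ be the part of the Hermite expansion of $G\in\LL$ formed by the monomials of type $\bp$. Then
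$$S_n(G)=\sum_\bp S_n(G^\bp),\qquad\text{and we set}\quad c_n(\bp)=\prod_\nu c_{\nu,n}(p_\nu).$$

\section{Convergence of finite-dimensional laws}\label{sec:main}

We begin with the Gaussian fields that appear in the limit.

\begin{definition}
A \emph{block} is a nonempty hypergraph $\gamma$ without empty edges which is connected, and whose degrees are fast at every point of its vertex set $D=\bigcup_{A\in\gamma}A$. Connected means that the edges cannot be split into two nonempty families with disjoint unions. Put
$$\mathcal K_\gamma=L^2([0,1]^D)\otimes\HH_{D^c}^{\otimes|\gamma|},\qquad \sigma_\gamma=\prod_{\nu\in D}\sigma_\nu(\deg_\nu\gamma),$$
with one leg for each edge. Let $Z_\gamma$ be a centered Gaussian family indexed by $\mathcal K_\gamma$ with
\begin{equation}\label{eq:Z}
\E[Z_\gamma(f)Z_\gamma(g)]=\sigma_\gamma^2\sum_\pi\langle f,\pi g\rangle,
\end{equation}
where $\pi$ runs over the permutations that only exchange equal edges. The families $Z_\gamma$ are defined on a product extension $\tilde\Omega$, and are independent of each other and of $W$.
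\end{definition}

We call $G$ \emph{elementary} if $G(z,\xi)=\prod_\nu\phi_\nu(z_\nu)\,h_\Gamma(\xi)$ with $\phi_\nu\in C_c((0,1))$. Such functions span a dense subspace of $\LL$. List the edges of $\Gamma$ as $(A_a)_{a\in E}$, and put $T_\nu=\{a:\nu\in A_a\}$. If $\bp$ is the type of $\Gamma$, then
\begin{equation}\label{eq:tn}
\frac{S_n(G)}{c_n(\bp)}=I\Big(\bigotimes_\nu t_n^\nu\Big),\qquad t^\nu_n=\frac1{c_{\nu,n}(|T_\nu|)}\sum_{i=1}^{n-1}\phi_{\nu,i}\;e_i^{\otimes T_\nu}\otimes u_i^{\otimes E\setminus T_\nu}\in\HH_\nu^{\otimes E},
\end{equation}
where $\phi_{\nu,i}$ is the mean of $\phi_\nu$ over $(i/n,(i+1)/n]$.

Let $B$ be the set of directions in which the degree of $\Gamma$ is fast, and let $E_0=\{a:A_a\cap B=\emptyset\}$. The nonempty traces $A_a\cap B$ split into connected components. These are blocks $\gamma_1,\dots,\gamma_\ell$, with label sets $E_1,\dots,E_\ell$, and their vertex sets $D_1,\dots,D_\ell$ partition $B$. Define
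$$\kappa^\nu=\lim_n t^\nu_n\quad(\nu\notin B),\qquad \kappa^\nu=\big(s\mapsto\phi_\nu(s)\,U_s^{\otimes E\setminus E_j}\big)\in L^2([0,1])\otimes\HH_\nu^{\otimes E\setminus E_j}\quad(\nu\in D_j).$$
The first limit exists by Lemma \ref{lem:dir}. After regrouping the factors, $\bigotimes_\nu\kappa^\nu$ belongs to $\HH^{\otimes E_0}\otimes\mathcal K_{\gamma_1}\otimes\dots\otimes\mathcal K_{\gamma_\ell}$. We set
\begin{equation}\label{eq:V}
V(G)=\big(I_{|E_0|}\otimes Z_{\gamma_1}\otimes\dots\otimes Z_{\gamma_\ell}\big)\Big(\bigotimes_\nu\kappa^\nu\Big).
\end{equation}
The operator in (\ref{eq:V}) sends $f^0\otimes\dots\otimes f^\ell$ to $I(f^0)\prod_jZ_{\gamma_j}(f^j)$. It is bounded with values in $L^2(\tilde\Omega)$ because these factors are independent.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $(H_1,\dots,H_d)\in(0,1)^d$. Formula (\ref{eq:V}) extends uniquely to a bounded linear map $V:\LL\to L^2(\tilde\Omega)$, and the following statements hold.
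\begin{itemize}
\item[(i)] $\|S_n(G^\bp)\|_{L^2}\le C\,c_n(\bp)\|G\|_\LL$ for all $G\in\LL$, $n\ge2$ and $\bp$, where $C$ depends only on the Hurst indices.
\item[(ii)] If $G_n\to G$ in $\LL$, then
$$\big(c_n(\bp)^{-1}S_n(G_n^\bp)\big)_\bp\longrightarrow\big(V(G^\bp)\big)_\bp\quad\text{stably}.$$
The convergence holds jointly for any finite number of such sequences.
\end{itemize}
\end{theorem}

The limit has a simple form under short memory. Let $\Gamma$ be a hypergraph without empty edges whose nonzero degrees are all fast, so that its components are the blocks $\gamma_1,\dots,\gamma_\ell$. For $g\in L^2([0,1]^d)$ we define
$$\mathcal I_\Gamma(g)=\int g(z)\prod_{j=1}^\ell Z_{\gamma_j}(dz_{D_j},z_{D_j^c})\,dz_{B^c}$$
as the image under $Z_{\gamma_1}\otimes\dots\otimes Z_{\gamma_\ell}$ of the kernel $z_B\mapsto\int g(z)\bigotimes_jU_{z_{D_j^c}}^{\otimes|\gamma_j|}\,dz_{B^c}$. Thus $Z_\gamma(dz_D,x)$ is white in $z_D$, and has correlation $\prod_{\nu\notin D}r_\nu(x_\nu,x'_\nu)^{|\gamma|}$ in $x$. By (\ref{eq:Z}),
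\begin{equation}\label{eq:iso}
\E[\mathcal I_\Gamma(g)^2]=\prod_A\Gamma(A)!\,\prod_j\sigma_{\gamma_j}^2\int g(z_B,x)\,g(z_B,x')\prod_{\nu\notin B}r_\nu(x_\nu,x_\nu')^{|\Gamma|}\,dz_B\,dx\,dx'.
\end{equation}
By independence, $g$ may be taken random and $\mathcal F$-measurable.

\begin{theorem}\label{thm:short}
Let $B\subset[d]$ be nonempty, and let $\bp$ be a type which is fast on $B$ and zero outside $B$. (If all $H_\nu<\frac12$, every nonzero type is of this kind, and $c_n(\bp)=n^{d-|B|/2}$.) Write $G^\bp=\sum_\Gamma g_\Gamma(z,\xi^\emptyset)\,h_\Gamma(\xi)$, the sum being over hypergraphs without empty edges. Then
\begin{equation}\label{eq:short}
V(G^\bp)=\sum_\Gamma\mathcal I_\Gamma\big(z\mapsto g_\Gamma(z,W(U_z))\big).
\end{equation}
Call $\Gamma$ active if $g_\Gamma\ne0$ and no vertex of $\Gamma$ has degree one.
\begin{itemize}
\item[(i)] $V(G^\bp)=0$ if and only if no $\Gamma$ is active.
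\item[(ii)] The law of $V(G^\bp)$ given $W$ is almost surely Gaussian, possibly degenerate, if and only if every active $\Gamma$ is connected.
\item[(iii)] If $\ell$ is the largest number of components of an active $\Gamma$, then with positive probability $-\log\mathbb P(|V(G^\bp)|>x\mid W)\asymp x^{2/\ell}$ as $x\to\infty$.
\end{itemize}
\end{theorem}

\begin{remarks}\leavevmode
\begin{itemize}
\item[1)] Applied to the functions $G\one_{[0,z]}$, Theorem \ref{thm:main} gives the stable convergence of the finite-dimensional laws of the partial sum fields. We do not address tightness.
\item[2)] Suppose that all $H_\nu<\frac34$, which includes the standard Brownian sheet. For $G=f(z,\xi^\emptyset)\He_2(\xi^{[d]})$ the hypergraph is connected, and the limit is an integral against a white noise. For $G=\prod_\nu\He_2(\xi^{\{\nu\}})$ the normalization $n^{d/2}$ is the same, but the limit is a nonzero element of the $d$th chaos. Using the parts of a partition of $[d]$ in place of the singletons gives every order between $1$ and $d$.
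\item[3)] If $V(G^\bp)=0$, the theorem only says that $S_n(G^\bp)$ is negligible with respect to $c_n(\bp)$. Likewise, when $G_n$ depends on $n$, a component $G_n^\bp$ that tends to zero may still matter because $c_n(\bp)$ is large. This is how the condition $\alpha+\beta>\frac12$ enters (\ref{eq:rev}), see Corollary \ref{cor:rev}.
\end{itemize}
\end{remarks}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement (i) follows from Lemma \ref{lem:var}, because $\sum_\bi\|G_{n,\bi}\|_{L^2(\mu)}^2\le n^d\|G\|_\LL^2$. Hence the linear maps
$$V_n(G)=\sum_\bp c_n(\bp)^{-1}S_n(G^\bp)$$
are bounded uniformly in $n$. We first prove that $V_n(G)\to V(G)$ stably, jointly for finitely many elementary functions $G$.

\medskip\noindent\emph{Step 1: freezing.}
Fix $N$. Let $\mathcal P_N$ be the partition of $(0,1]$ into $N$ equal half-open intervals $J$, with right endpoints $s_J$. For $\nu\notin B$, choose finite sums $\kappa^{\nu,N}$ of elementary tensors that converge to $\kappa^\nu$ as $N\to\infty$, and put $t_n^{\nu,N}=\kappa^{\nu,N}$. For $\nu\in D_j$ put
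$$t_n^{\nu,N}=\sum_{J\in\mathcal P_N}\phi_\nu(s_J)\,\omega_{n,J}^{T_\nu}\otimes U_{s_J}^{\otimes E\setminus T_\nu},\qquad \kappa^{\nu,N}=\sum_{J\in\mathcal P_N}\phi_\nu(s_J)\,\one_J\otimes U_{s_J}^{\otimes E\setminus E_j},$$
where
\begin{equation}\label{eq:omega}
\omega_{n,J}^{T}=c_n(|T|)^{-1}\sum_{i:\,i/n\in J}\eps_i^{\otimes T}.
\end{equation}
Define $V_n^N$ and $V^N$ by inserting these tensors in (\ref{eq:tn}) and (\ref{eq:V}). Lemma \ref{lem:dir} and multilinearity give
\begin{equation}\label{eq:approx}
\lim_N\limsup_n\|V_n(G)-V_n^N\|_{L^2}=0,\qquad\lim_N\|V(G)-V^N\|_{L^2}=0.
\end{equation}

Consider a block $\gamma$ with vertex set $D$ and label set $E_\gamma$. Let $Q=\prod_{\nu\in D}J_\nu$ with $J_\nu\in\mathcal P_N$, and let $h\in\HH_{D^c}^{\otimes E_\gamma}$ be a product of fixed vectors, one for each leg and each direction of $D^c$. Put
$$f_n(\gamma,Q,h)=\bigotimes_{\nu\in D}\Big(\omega_{n,J_\nu}^{T_\nu}\otimes U_{s_{J_\nu}}^{\otimes E_\gamma\setminus T_\nu}\Big)\otimes h\in\HH^{\otimes E_\gamma}.$$
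Since $T_\nu\subset E_j$ for $\nu\in D_j$, the variable $V_n^N$ is a finite linear combination of terms
\begin{equation}\label{eq:term}
I(f^0\otimes f_n^1\otimes\dots\otimes f_n^\ell),\qquad f_n^j=f_n(\gamma_j,Q_j,h_j),
\end{equation}
where $f^0\in\HH^{\otimes E_0}$ is a product of fixed vectors. The variable $V^N$ is the same combination of the terms $I(f^0)\prod_jZ_{\gamma_j}(\one_{Q_j}\otimes h_j)$.

All these kernels are tensor products over the directions, and each directional factor is bounded in $n$. Their contractions factor in the same way. To show that a contraction tends to zero, it is therefore enough to find one direction in which it does.

\medskip\noindent\emph{Step 2: blocks are asymptotically Gaussian.}
We claim that any finite family of variables $I(f_n(\gamma,Q,h))$ converges stably to the corresponding family $Z_\gamma(\one_Q\otimes h)$.

Let $E'$ be a proper nonempty subset of $E_\gamma$. Since $\gamma$ is connected, some $T_\nu$ with $\nu\in D$ meets both $E'$ and its complement. By Lemma \ref{lem:dir}(c), applied in this direction, the norm of $f_n$ as an operator from $\HH^{\otimes E'}$ to $\HH^{\otimes E_\gamma\setminus E'}$ tends to zero. So does the contraction of $f_n$ along $E'$ with any bounded sequence of tensors. This gives the contraction condition in (F3).

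By (F1), the covariance of $I(f_n(\gamma,Q,h))$ and $I(f_n(\gamma',Q',h'))$ is a sum over the bijections $\pi$ between the edges of $\gamma$ and those of $\gamma'$. Suppose that $\pi$ matches two edges that differ as sets, and let $\nu$ belong to only one of them. In direction $\nu$, a leg of some $\omega_{n,J}^{T}$ is then contracted with a fixed vector, and the term tends to zero by Lemma \ref{lem:dir}(c). Other terms exist only if $\gamma=\gamma'$. The cubes $Q$ and $Q'$ are then equal or disjoint, and if they are equal the vectors $U_{s_J}$ contribute a factor one. The covariance therefore tends to
$$\one_{\gamma=\gamma'}\,\sigma_\gamma^2\,|Q\cap Q'|\sum_\pi\langle h,\pi h'\rangle,$$
where $\pi$ only exchanges equal edges. This agrees with (\ref{eq:Z}).

Finally, $I(f_n)$ is orthogonal to the first chaos if $|\gamma|\ge2$. If $|\gamma|=1$, then $\sigma_\gamma=0$ and $I(f_n)\to0$ in $L^2$. The claim follows by applying (F3) to our family together with finitely many variables $W(g)$.

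\medskip\noindent\emph{Step 3: factorization.}
Consider a contraction of $f_n^\ell$ with $f^0\otimes f_n^1\otimes\dots\otimes f_n^{\ell-1}$ along at least one leg. A contracted edge of $\gamma_\ell$ contains some $\nu\in D_\ell$. Since $\nu\notin D_1\cup\dots\cup D_{\ell-1}$, the second tensor is a product of fixed vectors in direction $\nu$. The contraction thus tends to zero by Lemma \ref{lem:dir}(c). By (F2) and induction on $\ell$, the difference between (\ref{eq:term}) and $I(f^0)\prod_jI(f_n^j)$ tends to zero in probability. By Step 2, $V_n^N\to V^N$ stably. The convergence is joint for finitely many elementary functions, and (\ref{eq:approx}) gives the same conclusion for $V_n(G)\to V(G)$.

\medskip\noindent\emph{Step 4: extension.}
Let $G=\sum_k a_kG_k$ be a finite combination of elementary functions. We have shown that $V_n(G)\to\sum_ka_kV(G_k)$ stably. By Fatou's lemma and (i), this limit has $L^2$ norm at most $C\|G\|_\LL$. It therefore depends only on $G$, and $V$ extends to a bounded map on $\LL$. Since the maps $V_n$ are uniformly bounded, a density argument gives $V_n(G_n)\to V(G)$ stably whenever $G_n\to G$. Joint convergence follows from linearity and the Cram\'er--Wold device.
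\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
In a direction of degree zero, $\kappa^\nu=\int\phi_\nu(s)U_s^{\otimes E}ds$. Moreover $I_m(U_z^{\otimes m})=\He_m(W(U_z))$. For elementary functions, (\ref{eq:short}) is thus a restatement of (\ref{eq:V}). It extends to all $G$ by (\ref{eq:iso}) and the continuity of $V$.

Given $W$, the term indexed by $\Gamma$ lies in the chaos of the fields $Z_\gamma$ whose order is the number of components of $\Gamma$. Different terms are orthogonal, because they involve different sets of independent fields. A term vanishes if $\Gamma$ has a vertex of degree one, since $\sigma(1)=0$.

For any other $\Gamma$, the map $\mathcal I_\Gamma$ is injective. Indeed, in logarithmic coordinates $r_\nu^{|\Gamma|}$ is a stationary covariance with exponential decay, see (\ref{eq:K}). Its spectral density is analytic, hence positive almost everywhere, so (\ref{eq:iso}) vanishes only for $g=0$. Since $W(U_z)$ is standard normal, $g_\Gamma(\cdot,W(U_\cdot))$ is nonzero with positive probability exactly when $g_\Gamma\ne0$. This proves (i), and (ii) and (iii) follow from (F4).
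\end{proof}

In the rest of this section $d=2$, $(H_1,H_2)=(\alpha,\beta)\in(0,\frac12)^2$ and $\bi=(i,j)$. We abbreviate $\xi^{\{1\}},\xi^{\{2\}},\xi^{\{1,2\}}$ to $\xi^1,\xi^2,\xi^{12}$. The component of type $(0,0)$ is the conditional expectation given $\xi^\emptyset$. The components of types $(0,0)$ and $(1,0)$ add up to the conditional expectation given $(\xi^\emptyset,\xi^1)$.

\begin{corollary}\label{cor:diag}
Let $\alpha,\beta<\frac12$, and let $N_n$ be the number of $\bi\in\{1,\dots,n-1\}^2$ such that
$$\big|W_{(\frac{i+1}n,\frac{j+1}n)}-W_{(\frac in,\frac jn)}\big|>\big|W_{(\frac{i+1}n,\frac jn)}-W_{(\frac in,\frac{j+1}n)}\big|.$$
Then $(2N_n-(n-1)^2)/n$ converges stably to a non-Gaussian variable which is independent of $W$, belongs to a second Wiener chaos, and has variance
$$\frac4{\pi^2}\Big(\sum_{k\in\mathbb Z}\arcsin\rho_1(k)\Big)\Big(\sum_{k\in\mathbb Z}\arcsin\rho_2(k)\Big)>0.$$
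\end{corollary}

\begin{proof}
The sum and the difference of the two diagonal increments are positive multiples of $W(\eps_i\otimes u_j)$ and $W(u_i\otimes\eps_j)$. Hence, almost surely,
$$2N_n-(n-1)^2=\sum_\bi\chi_1\chi_2,\qquad\chi_1=\sgn(\lambda_i\xi_\bi^1+\eta_i\xi_\bi^\emptyset),\quad\chi_2=\sgn(\lambda_j\xi_\bi^2+\eta_j\xi_\bi^\emptyset).$$
Let $\bar\chi_\nu=\E[\chi_\nu\mid\xi_\bi^\emptyset]$. By (\ref{eq:eta}), $|\bar\chi_1|\le Ci^{\alpha-1}|\xi_\bi^\emptyset|$ and $|\bar\chi_2|\le Cj^{\beta-1}|\xi_\bi^\emptyset|$. The sum of the terms $\bar\chi_1\bar\chi_2$ is therefore $O(n^{\alpha+\beta})$ in $L^2$. Applying Lemma \ref{lem:var} for each fixed $j$, we see that the sum of the terms $(\chi_1-\bar\chi_1)\bar\chi_2$ is $O(\sqrt n\sum_jj^{\beta-1})=O(n^{1/2+\beta})$. The symmetric sum is $O(n^{1/2+\alpha})$. All three are $o(n)$.

The remaining term $(\chi_1-\bar\chi_1)(\chi_2-\bar\chi_2)$ has type $(1,1)$ and converges in $\LL$ to $\sgn(\xi^1)\sgn(\xi^2)$. Write $\sgn=\sum_pa_p\He_p$. By (\ref{eq:short}) the limit is $\sum_{p,q}a_pa_q\mathcal I_{\Gamma_{p,q}}(1)$, where $\Gamma_{p,q}$ consists of $p$ edges $\{1\}$ and $q$ edges $\{2\}$. Each of these hypergraphs has two components, and $\Gamma_{3,3}$ is active. The variance follows from (\ref{eq:iso}) and the identity $\sum_pp!\,a_p^2x^p=\frac2\pi\arcsin x$.
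\end{proof}

\begin{corollary}\label{cor:qv}
Let $\frac14<\alpha,\beta<\frac12$, let $\phi\in C_c((0,1)^2)$, and let $F\in C^4(\R)$ with $F^{(4)}$ of polynomial growth. Put $\psi(s,t)=s^\alpha t^\beta$, and let $w_\bi$ be the mean of $W$ over the vertices of $C_\bi$. Then
$$n^{-3/2}\sum_\bi\phi(\tfrac\bi n)\Big(n^{2\alpha+2\beta}|\Delta_\bi F(W)|^2-F'(w_\bi)^2-\psi(\tfrac\bi n)^2F''(w_\bi)^2\Big)$$
converges stably to
$$\iint\phi\,\psi^2F''(W)^2\,\big(Z_1(ds,t)\,dt+Z_2(s,dt)\,ds\big),$$
where $Z_\nu$ is the field of the block made of two edges $\{\nu\}$. The limit is nonzero unless $\phi=0$ or $F$ is affine.
\end{corollary}

\begin{proof}
Put $w=w_\bi$, $a=n^{-\alpha}W(\eps_i\otimes v_j)$, $b=n^{-\beta}W(v_i\otimes\eps_j)$, $c=\Delta_\bi W$ and $\zeta=xa+yb+xyc$. The vertex values of $W$ are the values of $w+\zeta$ at $x,y=\pm\frac12$. Hence
$$\Delta_\bi F(W)=\iint_{[-\frac12,\frac12]^2}\big(F'(w+\zeta)\,c+F''(w+\zeta)(ab+c\zeta)\big)\,dx\,dy.$$
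Since $\zeta$ has integral zero, Taylor's formula gives
$$n^{\alpha+\beta}\Delta_\bi F(W)=n^{\alpha+\beta}\big(F'(w)c+F''(w)ab\big)+O(n^{-2\min(\alpha,\beta)})\quad\text{in }L^4.$$
Write $(s,t)=\bi/n$. By (\ref{eq:frame}) and (\ref{eq:eta}), the variables $w$, $n^\alpha a$, $n^\beta b$, $n^{\alpha+\beta}c$ differ from $\psi\xi^\emptyset$, $t^\beta\xi^1$, $s^\alpha\xi^2$, $\xi^{12}$ by $o(n^{-1/2})$ in every $L^p$, uniformly on the support of $\phi$. Each summand is therefore $G(\bi/n,\xi_\bi)+o(n^{-1/2})$ in $L^2$, where
$$G=\phi\,\big((F'\xi^{12}+\psi F''\xi^1\xi^2)^2-F'^{\,2}-\psi^2F''^{\,2}\big)$$
and the derivatives are evaluated at $\psi\xi^\emptyset$. The step functions $G(\bi/n,\cdot)$ converge to $G$ in $\LL$. Their component of type $(0,0)$ is zero, and that of type $(1,1)$ contributes $O(n)$. The two remaining components of $G$ are $\phi\psi^2F''^{\,2}\He_2(\xi^\nu)$, $\nu=1,2$. We conclude by Theorems \ref{thm:main} and \ref{thm:short}.
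\end{proof}

\begin{corollary}\label{cor:rev}
Let $\alpha,\beta<\frac12$ with $\alpha+\beta>\frac12$. Let $f\in C^2(\R)$ satisfy $\sup_z\E|f^{(k)}(W_z)|^4<\infty$ for $k=0,1,2$. Then R\'eveillac's convergence (\ref{eq:rev}) holds, with $\sigma_{\alpha,\beta}^2=2\sigma_1^2(2)\sigma_2^2(2)$.
\end{corollary}

\begin{proof}
The cells adjacent to the axes have the constant weight $f(0)$ and contribute $O(\sqrt n)$ to the sum. For another cell put $X=W_{\bi/n}$ and $Y=W(\eps_i\otimes\eps_j)$. Let $\mathcal G$ be generated either by $\xi_\bi^\emptyset$ or by $(\xi_\bi^\emptyset,\xi_\bi^1)$. Then $Y'=\E[Y\mid\mathcal G]$ has standard deviation $\eta_i\eta_j$ or $\eta_j$ respectively. Both $\langle\one_{[0,i/n]},\eps_i\rangle$ and $\eta_i\|\one_{[0,i/n]}\|$ are $O(n^{-\alpha})$, and similarly in the second direction. Hence $c=\E[X(Y-Y')]=O(n^{-\alpha-\beta})$. Gaussian integration by parts gives
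$$\E[f(X)\He_2(Y)\mid\mathcal G]=\E\big[f(X)(Y'^2-\E Y'^2)+2cf'(X)Y'+c^2f''(X)\mid\mathcal G\big],$$
whose $L^2$ norm is at most $C(\E Y'^2+c^2)$. Summing as in the proof of Corollary \ref{cor:diag}, we find that the types other than $(1,1)$ contribute $O(\sqrt n+n^{2-2\alpha-2\beta})=o(n)$. Finally, $f(X)\He_2(Y)$ converges in $\LL$ to $f(s^\alpha t^\beta\xi^\emptyset)\He_2(\xi^{12})$. The field of the corresponding block is a white noise of variance $\sigma_{\alpha,\beta}^2$.
\end{proof}

\section{Useful lemmas}\label{sec:lemmas}

In a fixed direction, put
$$M_{ij}=\begin{pmatrix}\langle u_i,u_j\rangle&\langle u_i,e_j\rangle\\ \langle e_i,u_j\rangle&\langle e_i,e_j\rangle\end{pmatrix}.$$
By self-similarity this matrix does not depend on $n$. Let $P_p$ be the orthogonal projection of $(\R^2)^{\otimes q}$ onto the span of the basis tensors in which the second basis vector occurs at least $p$ times. The point of the next lemma is that its bound does not depend on $q$, although $\|M_{ij}\|$ can be arbitrarily close to one.

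\begin{lemma}\label{lem:two}
Let $H\ne\frac12$. There are $k_0$ and $C$, depending only on $H$, such that for $i\ge k_0$, $j-i\ge k_0$ and all $p,q$,
$$\|P_pM_{ij}^{\otimes q}P_p\|\le C^p\big((j-i)^{-\theta}+(ij)^{-\theta/2}\big)^p.$$
\end{lemma}

\begin{proof}
We rescale so that the mesh is one. We have $r(s,t)=K(|\log(t/s)|)$, where
\begin{equation}\label{eq:K}
K(x)=\cosh(Hx)-\tfrac12\big(2\sinh\tfrac x2\big)^{2H}=\tfrac12e^{-Hx}+\tfrac12e^{Hx}\big(1-(1-e^{-x})^{2H}\big).
\end{equation}
On $(0,\infty)$ we have $0<K<1$, and $K,K',K''$ decay exponentially. Moreover
$$1-K(x)\asymp(x\wedge1)^{2H},\qquad|K'(x)|\le C(x\wedge1)^{2H-1},\qquad|K''(x)|\le C(x\wedge1)^{2H-2}.$$
Put $\delta=(j-i)/j$, and note that $i\delta\ge k_0/2$. We take $k_0\ge2$. For $s\in[i,i+1]$ and $t\in[j,j+1]$ we then have $\log(t/s)\wedge1\asymp\delta$. With $\nabla_i=U_{i+1}-U_i$, this yields
\begin{equation}\label{eq:diff}
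|\langle\nabla_i,U_t\rangle|\le\frac{C\delta^{2H-1}}i,\qquad|\langle U_s,\nabla_j\rangle|\le\frac{C\delta^{2H-1}}j,\qquad|\langle\nabla_i,\nabla_j\rangle|\le\frac{C\delta^{2H-2}}{ij}.
\end{equation}

The vectors $\bar U_i=\frac12(U_i+U_{i+1})$ and $\nabla_i$ are orthogonal, with norms of order $1$ and $i^{-H}$, and
$$v_i=\tfrac12\big(i^H+(i+1)^H\big)\bar U_i+\tfrac14\big((i+1)^H-i^H\big)\nabla_i.$$
So $u_i$ makes an angle $O(i^{-1-H})$ with $\bar U_i$. It follows that $u_i$ is a combination of $U_i$ and $U_{i+1}$ with bounded coefficients, and that
$$\|u_i-U_i\|\le Ci^{-H},\qquad e_i=O(i^H)\,\nabla_i+O(i^{-1-H})\,\bar U_i.$$
Put $x=(i\delta)^{H-1}$ and $y=(j\delta)^{H-1}$. Since $i\delta\ge1\ge\delta$, we have $i^{-1-H}\le x\delta^H$ and $j^{-1-H}\le y\delta^H$. Now (\ref{eq:diff}) gives
$$|\langle e_i,u_j\rangle|\le Cx\delta^H,\qquad|\langle u_i,e_j\rangle|\le Cy\delta^H,\qquad|\langle e_i,e_j\rangle|\le Cxy.$$
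If $k_0$ is large, we also have $\|u_i\pm u_j\|\ge c\delta^H-Ci^{-H}\ge\frac c2\delta^H$. Hence $|\langle u_i,u_j\rangle|\le1-\tau$, where $\tau=c'\delta^{2H}$ and $c'>0$.

Write $M_{ij}=\operatorname{diag}(1,Lx)\,M'\operatorname{diag}(1,Ly)$. For a large constant $L$, the absolute values of the entries of $M'$ are bounded by the entries of
$$M''=\begin{pmatrix}1-\tau&\sqrt\tau/2\\ \sqrt\tau/2&1/2\end{pmatrix}.$$
This symmetric matrix has nonnegative entries and $\mathrm{Id}-M''$ is positive semidefinite. Thus $\|M'\|\le\|M''\|\le1$. We increase $k_0$ so that $Lx,Ly\le1$. Then $\|P_p\operatorname{diag}(1,Lx)^{\otimes q}\|\le(Lx)^p$, and likewise for $y$, so that
$$\|P_pM_{ij}^{\otimes q}P_p\|\le(L^2xy)^p.$$
Finally, $xy=(i(j-i)^2/j)^{-\theta/2}$. This is at most $C(j-i)^{-\theta}$ if $j\le2i$, and at most $C(ij)^{-\theta/2}$ otherwise.
\end{proof}

\begin{lemma}\label{lem:var}
Let $p_1,\dots,p_d\ge0$ be integers and let $J=\prod_\nu J_\nu$ with $J_\nu\subset\{1,\dots,n-1\}$. For $\bi\in J$, let $G_\bi\in L^2(\mu)$ involve only monomials with $\deg_\nu\Gamma\ge p_\nu$ for all $\nu$. Then
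$$\E\Big|\sum_{\bi\in J}G_\bi(\xi_\bi)\Big|^2\le C\prod_\nu\Lambda_{\nu,|J_\nu|}(p_\nu)\sum_{\bi\in J}\|G_\bi\|_{L^2(\mu)}^2,$$
where $C$ depends only on the $p_\nu$ and the Hurst indices.
\end{lemma}

\begin{proof}
Fix $q$ and a direction $\nu$, and write $p=p_\nu$. Let $O_i:\R^2\to\HH_\nu$ be the isometry that maps the canonical basis to $(u_i,e_i)$. Define
$$\mathcal T_\nu:\ell^2(J_\nu)\otimes(\R^2)^{\otimes q}\to\HH_\nu^{\otimes q},\qquad(g_i)\mapsto\sum_iO_i^{\otimes q}P_pg_i.$$
We claim that $\|\mathcal T_\nu\|^2\le C\Lambda_{|J_\nu|}(p)$, with $C$ independent of $q$. The operator $\mathcal T_\nu^*\mathcal T_\nu$ has entries $P_pM_{ij}^{\otimes q}P_p$, each of norm at most one. This settles the case $p=0$. If $p\ge1$ and $H=\frac12$, the second column of $M_{ij}$ is zero for $i<j$, so the off-diagonal entries vanish.

Let now $p\ge1$ and $H\neq\frac12$. The indices $i<k_0$ add at most $k_0$ to $\|\mathcal T_\nu\|$, so we discard them. By Lemma \ref{lem:two}, the remaining entries have norm at most
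$$C(1+|i-j|)^{-p\theta}+C(ij)^{-p\theta/2}.$$
The first matrix is symmetric, and its norm is at most its largest row sum. The second has rank one. Both norms are at most $C\sum_{k=1}^{|J_\nu|}k^{-p\theta}$, and the claim follows.

Identify $\R^{2^d}$ with $(\R^2)^{\otimes d}$. The $q$th chaos component of $G_\bi(\xi_\bi)$ is
$$I_q\Big(\big(\textstyle\bigotimes_\nu O_{i_\nu}\big)^{\otimes q}g_{\bi,q}\Big),$$
where $g_{\bi,q}\in(\R^{2^d})^{\otimes q}$ is symmetric and $\sum_qq!\|g_{\bi,q}\|^2=\|G_\bi\|^2$. Regroup the tensor factors by direction. The assumption on the degrees says that $\bigotimes_\nu P_{p_\nu}$ fixes $g_{\bi,q}$. The $q$th chaos component of the sum is therefore $I_q\big((\bigotimes_\nu\mathcal T_\nu)(g_{\bi,q})_\bi\big)$, and its second moment is at most $q!\prod_\nu\|\mathcal T_\nu\|^2\sum_\bi\|g_{\bi,q}\|^2$. It remains to sum over $q$.
\end{proof}

\begin{lemma}\label{lem:dir}
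Fix a direction. Let $t_n$ be as in (\ref{eq:tn}), with $|T|=p$ and $\phi\in C_c((0,1))$. Then $(t_n)$ is bounded, and the following statements hold.
\begin{itemize}
\item[(a)] If $p$ is slow, then $t_n$ converges.
\item[(b)] If $p$ is fast, then $\lim_N\limsup_n\|t_n-t_n^N\|=0$, where $t_n^N=\sum_{J\in\mathcal P_N}\phi(s_J)\,\omega^T_{n,J}\otimes U_{s_J}^{\otimes E\setminus T}$.
\item[(c)] If $p$ is fast and $J,J'\in\mathcal P_N$, then $\langle\omega^T_{n,J},\omega^T_{n,J'}\rangle\to\sigma^2(p)|J\cap J'|$. For $0<a<p$, the norm of $\omega^T_{n,J}$ as an operator from $\HH_\nu^{\otimes a}$ to $\HH_\nu^{\otimes(p-a)}$ tends to zero. The contraction of one leg of $\omega^T_{n,J}$ with a fixed vector tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
For vectors $w_i$ in any Hilbert space, expanding the square gives
\begin{equation}\label{eq:basic}
\Big\|\sum_i\eps_i^{\otimes l}\otimes w_i\Big\|^2\le n\Lambda_n(l)\max_i\|w_i\|^2\le C\,c_n(l)^2\max_i\|w_i\|^2.
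\end{equation}
Substitute $e_i=\lambda_i^{-1}(\eps_i-\eta_iu_i)$ in $t_n$. Up to the order of the legs, $t_n$ becomes a finite sum of terms
\begin{equation}\label{eq:exp}
c_n(p)^{-1}n^{-(p-l)\theta/2}\sum_i\eps_i^{\otimes l}\otimes w_{n,i},\qquad w_{n,i}=\phi_i\,\lambda_i^{-p}(-n^{\theta/2}\eta_i)^{p-l}\,u_i^{\otimes(|E|-l)},
\end{equation}
with $0\le l\le p$. If $H=\frac12$, only $l=p$ occurs. By (\ref{eq:eta}) and the compact support of $\phi$, there is a continuous function $w$ on $[0,1]$ such that $\max_i\|w_{n,i}-w(i/n)\|\to0$. For $l=p$ it is $w(s)=\phi(s)U_s^{\otimes E\setminus T}$. The estimates below show in particular that all the terms are bounded.

(a) The prefactor in (\ref{eq:exp}) equals $c_n(l)^{-1}$. By (\ref{eq:basic}) we may approximate $w$ by step functions. It is then enough to prove that $c_n(l)^{-1}\sum_{i/n\in J}\eps_i^{\otimes l}$ converges for every interval $J$. For $l=0$ the limit is $|J|$, and for $l=1$ it is $\one_J$.

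For $l\ge2$ we have $H>\frac12$ and $l\theta<1$. The scalar product of the tensors of meshes $1/n$ and $1/n'$ is the integral of $k_{n,n'}(s,t)^l$ over a rectangle that tends to $J\times J$. Here $k_{n,n'}(s,t)$ is the mean of $H(2H-1)|x-y|^{-\theta}$ over the product of the grid intervals containing $s$ and $t$. This function is bounded by $C|s-t|^{-\theta}$ and converges for $s\ne t$ as $n,n'\to\infty$. By dominated convergence the scalar products have a limit, so the sequence is Cauchy.

(b) For $l<p$, the squared norm of (\ref{eq:exp}) is at most $Cn^{-(p-l)\theta}\Lambda_n(l)/\Lambda_n(p)$. This is $O(n^{1-p\theta}/\Lambda_n(p))$ if $l\theta<1$, and $O(n^{-\theta}\log n)$ otherwise. Both bounds tend to zero because $p$ is fast. For $l=p$ we use (\ref{eq:basic}) and the uniform continuity of $w$.

(c) The scalar product is $c_n(p)^{-2}\sum_{i/n\in J,\,j/n\in J'}\rho(i-j)^p$. If $p\theta>1$, its limit is given by dominated convergence. If $p\theta=1$, we use $\rho(k)^p\sim(H(2H-1))^p/|k|$, and note that the double sum is $O(n)$ when $J\ne J'$.

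The map sending the $i$th basis vector of $\ell^2$ to $\eps_i^{\otimes a}$ has squared norm at most $\Lambda_n(a)$. The squared operator norm of $\omega^T_{n,J}$ is therefore at most
$$C\,\frac{\Lambda_n(a)\Lambda_n(p-a)}{n\Lambda_n(p)}.$$
If $a\theta<1$ and $(p-a)\theta<1$, this is $O(n^{1-p\theta}/\Lambda_n(p))$. Otherwise one factor of the numerator is $O(\log n)$ and the other is $O(n^{1-\varepsilon})$ for some $\varepsilon>0$. In both cases the bound tends to zero. Taking $a=1$ proves the last assertion for $p\ge2$. For $p=1$ it holds because $\|\omega^T_{n,J}\|^2\to\sigma^2(1)|J|=0$.
\end{proof}

\end{document}
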